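\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}

\title{Mean-Field Price Formation on Binomial Trees\\ with Relative Performance Concerns: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujii studied a binomial stock market in which $m$ populations of agents, with exponential utility and bounded liabilities, compare their wealth with the population averages. He proved that a unique market-clearing mean-field equilibrium exists for one population, and for several populations under non-degeneracy conditions on the interaction matrix. Regular and singular interactions required separate arguments. We prove all these cases at once. The benchmark is a traded portfolio, so it can be removed from each agent's problem. What remains is a linear system with the same $(m+1)\times(m+1)$ matrix at every node. We recover the explicit formulas and the rate of market clearing, and show that there is exactly one equilibrium if and only if this matrix is invertible. Wherever it is invertible, the equilibrium transition probabilities and mean positions are locally Lipschitz in the interaction matrix. This gives Fujii's continuity theorem without its simple-pole assumption.
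\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Fujii~\cite{F} on price formation among investors who benchmark against each other. A stock moves on a binomial tree. The investors belong to $m$ large populations, and a matrix $\Theta$ records how much each population cares, on average, about the wealth of each of them. The problem is to find transition probabilities of the stock for which the investors' optimal positions both reproduce the benchmarks and absorb a given supply.

For exogenous prices, games of relative performance were studied by Espinosa \& Touzi~\cite{ET}, Frei \& dos Reis~\cite{FR} and Lacker \& Zariphopoulou~\cite{LZ}. B\"auerle \& G\"oll~\cite{BG} showed that, when everyone trades in the same market, an agent can replicate the benchmark. The game then splits into classical one-agent problems and a linear system. Bielagk, Lionnet \& dos Reis~\cite{BLR} had used a related change of variables to price a derivative by market clearing among finitely many agents in continuous time. Mean-field price formation on a tree, without relative concerns, is due to Fujii~\cite{F0}.

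The main result of \cite{F} is the existence and uniqueness of a market-clearing mean-field equilibrium, with explicit formulas and a rate of clearing. It is stated in three parts: Theorem~2.2 for $m=1$, Theorem~3.2 for invertible $I-\Theta$, and Theorem~3.3 for $\dim\ker(I-\Theta)=1$. The last two need non-degeneracy conditions, which are recalled in Corollary~\ref{cor}. The proofs in \cite{F} are the only ones we know of. They carry the benchmark through the dynamic programming, solve the game for given prices, and then clear the market. When $I-\Theta$ is singular the game alone is not uniquely solvable, so the induction is redone with a solvability condition. A Laurent expansion of the resolvent then joins the two cases, provided that the pole is simple \cite[Theorem~3.4]{F}.

We make two changes. First, we remove the benchmark before optimizing, so that the dynamic programming involves neither the concerns nor the mean field. Second, we solve for the mean positions $\pi_n\in\R^m$ and a risk premium $\lambda_n\in\R$ together. The whole equilibrium problem becomes
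\begin{equation}\label{main}
B\begin{pmatrix}\pi_n\\ \lambda_n\end{pmatrix}=\begin{pmatrix}\bar h_n\\ L_n\end{pmatrix},
\qquad
B:=\begin{pmatrix}I-\Theta&-\tau\\ w^\top&0\end{pmatrix}.
\end{equation}
Here $\tau$ lists the mean risk tolerances, $w$ the population weights, and $L_n$ is the supply. The vector $\bar h_n$ of mean hedging demands is determined by the premia \emph{after} time $n$. In the model of \cite{F}, with exponential utility and bounded data, this gives the following.
\begin{itemize}
\item There is exactly one equilibrium if and only if $B$ is invertible (Theorem~\ref{thm}). The proof does not look at the rank of $I-\Theta$.
\item The three theorems of \cite{F}, with their formulas, follow by elimination in \eqref{main} (Corollary~\ref{cor}).
\item Wherever $B$ is invertible, prices and mean positions are locally Lipschitz in $\Theta$ (Theorem~\ref{thm-lip}). No resolvent expansion is needed.
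\end{itemize}

The tools are known. The replication step is that of \cite{BG}. The verification argument is the martingale optimality principle, as in Hu, Imkeller \& M\"uller~\cite{HIM}. The one-period minimizer appears in \cite{F}, and so do the two block rows of \eqref{main}, taken separately and up to scaling. Bordering a singular matrix by a row and a column is a standard device in numerical continuation; see Keller~\cite{K}. Our contribution is to combine them so that the coupled inductions, the case distinction and the resolvent expansion disappear. No result of these papers is used without proof.

Section~\ref{sec-main} contains the model and the proof of existence and uniqueness. Section~\ref{sec-explicit} derives the explicit formulas and the continuity. Section~\ref{sec-example} treats an example, and Section~\ref{sec-end} concludes.

\section{Equilibrium for a network of populations}\label{sec-main}

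\subsection{Setup and notation}

We use the model of \cite[Section~3]{F}, which contains the single-population model. Time runs over $n=0,\dots,N$, and cash grows by a factor $\beta>0$ in each period. The stock starts at a constant $S_0>0$, and its excess return is
\[
R_{n+1}:=S_{n+1}/S_n-\beta\in\{u,d\},\qquad -\beta<d<0<u.
\]
A non-traded factor $Y$ is a finite-state Markov chain with constant $Y_0$ and given transition kernels. The filtration generated by $(S,Y)$ is $(\cF^0_n)$. A \emph{node} at time $n$ is a possible value $(\bs,y)$ of $(\bS^n,Y_n)$, where $\bS^n:=(S_0,\dots,S_n)$.

A \emph{price law} $p$ assigns a number $p_n(\bs,y)\in(0,1)$ to each node with $n<N$. We put $q_n:=1-p_n$. Given $\cF^0_n$, the return $R_{n+1}$ equals $u$ with probability $p_n(\bS^n,Y_n)$, independently of $Y_{n+1}$.\footnote{This conditional independence is displayed in \cite{F} after Assumptions~2.1 and~3.1 and is used in the proofs there. We count it as part of the model.} All price laws have the same null sets, and we identify random variables that agree almost surely.

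Agent $i\in\mathbb N$ of population $k\in\{1,\dots,m\}$ has a private probability space with filtration $(\cG^{i,k}_n)$. The full space is the product of the common space and all the private ones. The agent observes $\cF^{i,k}_n:=\cF^0_n\vee\cG^{i,k}_n$. The private space carries an initial wealth $\xi^{i,k}$, a risk aversion $\gamma^{i,k}$, a vector of concerns $\theta^{i,k}\in\R^m$, and an adapted process $Z^{i,k}$ with values in a Euclidean space. We drop the superscripts when the agent is fixed.

\begin{assumption}\label{ass}
{\rm (i)} The law of $(\xi,\gamma,\theta,Z)$ depends only on the population.\\
{\rm (ii)} The variables $\xi,\gamma,\theta$ are bounded and $\cG_0$-measurable, and $\gamma\ge\underline\gamma$ for a constant $\underline\gamma>0$.\\
{\rm (iii)} The process $Z$ is Markov with respect to $(\cG_n)$.\\
{\rm (iv)} An agent of population $k$ has the liability $F=F^k(\bS^N,Y_N,Z_N)$, with $F^k$ bounded and measurable.\\
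{\rm (v)} The supply per capita $L_n$, $n<N$, is a real function of the node.
\end{assumption}

For an integrable variable $U$, let $\bar U:=\E[U\mid\cF^0_N]$. This integrates out the private coordinates, so $\bar U=\E[U\mid\cF^0_n]$ whenever $U$ is $\cF_n$-measurable. For a quantity defined in each population, a bar without a superscript denotes the vector of the $m$ averages. Finally, set
\[
\tau_k:=\E[1/\gamma^{1,k}],\qquad \Theta_{kl}:=\E[\theta^{1,k}_l],\qquad A:=I-\Theta .
\]

\subsection{The optimization problem}

A \emph{strategy} is any real $(\cF_n)$-adapted process $\phi=(\phi_n)_{n<N}$, the amount of money held in the stock. The wealth $X=X[\xi,\phi]$ is given by
\begin{equation}\label{wealth}
X_0=\xi,\qquad X_{n+1}=\beta X_n+\phi_nR_{n+1}.
\end{equation}
It is linear in $(\xi,\phi)$, and it determines $\phi$ because $R_{n+1}\ne0$. Given a price law and an $\R^m$-valued $(\cF^0_n)$-adapted benchmark $\mu$, the agent maximizes
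\begin{equation}\label{problem}
\E\bigl[-\exp\bigl(-\gamma(X_N[\xi,\phi]-\theta\cdot\mu_N-F)\bigr)\bigm|\cF_0\bigr].
\end{equation}

We only need to solve this problem for $\theta=0$. Put $\gamma_n:=\beta^{N-n}\gamma$ and $c_n:=\beta^{N-n-1}(u-d)$. We describe a price law by its \emph{premium}
\begin{equation}\label{premium}
\lambda_n:=\frac1{c_n}\log\Bigl(-\frac{p_nu}{q_nd}\Bigr),
\qquad\text{that is,}\qquad
p_n=\frac{-d}{u\,e^{-c_n\lambda_n}-d}.
\end{equation}
At each node this is a bijection between $p_n\in(0,1)$ and $\lambda_n\in\R$.

For each population, define functions of $(\bs,y,z,\gamma)$ backward from $V_N:=e^{\gamma F^k}$ by
\begin{equation}\label{rec}
\begin{split}
V_n^\pm&:=\E\bigl[V_{n+1}(\bs^\pm,Y_{n+1},Z_{n+1},\gamma)\bigm|Y_n=y,\ Z_n=z\bigr],\\
J_n(x)&:=p_nV_n^+e^{-\gamma_{n+1}ux}+q_nV_n^-e^{-\gamma_{n+1}dx},\qquad V_n:=\inf_{x\in\R}J_n(x).
\end{split}
\end{equation}
Here $\bs^\pm$ is the path $\bs$ extended by an up or a down move. The expectation uses only the given kernels of $Y$ and $Z$, with $\gamma$ held fixed. Set
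\begin{equation}\label{psi}
h_n:=\frac{1}{\gamma c_n}\log\frac{V_n^+}{V_n^-},\qquad \psi_n:=\frac{\lambda_n}{\gamma}+h_n .
\end{equation}
The same symbols denote these functions evaluated at $(\bS^n,Y_n,Z_n,\gamma)$. In particular, $\bar h_n$ is a function of the node. The definitions show that
\begin{equation}\label{tri}
\text{$h_n$ does not involve the concerns, and depends on $p$ only through $\lambda_{n+1},\dots,\lambda_{N-1}$.}
\end{equation}

\begin{lemma}\label{lem1}
Let Assumption~\ref{ass} hold and fix a price law. The functions $\log V_n$, $h_n$ and $\psi_n$ are bounded and measurable. For every real $\cF_0$-measurable $\eta$, the strategy $x=\psi$ is the unique minimizer of $\E[\exp(-\gamma(X_N[\eta,x]-F))\mid\cF_0]$.
\end{lemma}

\begin{proof}
Suppose that $\log V_{n+1}$ is bounded and measurable, as $\log V_N$ is. Then so are $\log V_n^\pm$, $h_n$ and $\psi_n$, since there are finitely many nodes. The function $J_n$ is strictly convex, and $J_n'(x)=0$ reads $e^{\gamma c_nx}=e^{c_n\lambda_n}V_n^+/V_n^-$. Hence $\psi_n$ is its unique minimizer, and $\log V_n=\log J_n(\psi_n)$ is bounded and measurable.

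For a strategy $x$, let $W:=X[\eta,x]$ and $M_n:=e^{-\gamma_nW_n}V_n>0$. Given $\cF_n$, the variables $R_{n+1}$, $Y_{n+1}$ and $Z_{n+1}$ are independent. Since $\gamma_{n+1}W_{n+1}=\gamma_nW_n+\gamma_{n+1}x_nR_{n+1}$, the Markov property gives $\E[M_{n+1}\mid\cF_n]=e^{-\gamma_nW_n}J_n(x_n)$. Therefore
\[
\E[M_N\mid\cF_0]=M_0+\sum_{n<N}\E\bigl[e^{-\gamma_nW_n}\bigl(J_n(x_n)-V_n\bigr)\bigm|\cF_0\bigr].
\]
All terms are nonnegative, so no integrability is needed. The left side is the quantity to be minimized, and $M_0$ is finite and does not depend on $x$. The sum vanishes if and only if $x=\psi$.
\end{proof}

\subsection{Relative performance equilibrium}

\begin{definition}
Fix a price law. A \emph{relative performance mean-field equilibrium} (RP-MFE) consists of a benchmark $\mu$ and maximizers $\phi^{i,k}$ of \eqref{problem} whose wealth processes are integrable and satisfy $\E[X^{i,k}_n\mid\cF^0_n]=\mu^k_n$ for all $i,k,n$.
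\end{definition}

\begin{lemma}\label{lem2}
Let Assumption~\ref{ass} hold and fix a price law. The RP-MFE are in one-to-one correspondence with the $\R^m$-valued $(\cF^0_n)$-adapted solutions $\pi$ of
\begin{equation}\label{consistency}
A\pi_n=\lambda_n\tau+\bar h_n,\qquad n<N.
\end{equation}
The correspondence is
\begin{equation}\label{strategy}
\mu^k=X[\bar\xi^k,\pi^k],\qquad \phi^{i,k}_n=\psi^{i,k}_n+\theta^{i,k}\cdot\pi_n,
\end{equation}
and $\pi^k=\bar\phi^{i,k}$ is the mean position of population $k$.
\end{lemma}

\begin{proof}
In an RP-MFE, $\phi_n=(X_{n+1}-\beta X_n)/R_{n+1}$ is integrable, and averaging \eqref{wealth} gives $\mu^k=X[\bar\xi^k,\bar\phi^{1,k}]$. So it suffices to consider benchmarks $\mu=X[\bar\xi,\pi]$ with $\pi$ adapted to $(\cF^0_n)$. Such a $\pi$ takes finitely many values. By linearity,
\[
X[\xi,\phi]-\theta\cdot\mu=X[\xi-\theta\cdot\bar\xi,\ \phi-\theta\cdot\pi].
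\]
The map $\phi\mapsto\phi-\theta\cdot\pi$ is a bijection of the set of strategies. By Lemma~\ref{lem1}, the unique maximizer of \eqref{problem} is therefore the bounded strategy $\phi=\psi+\theta\cdot\pi$. The mean wealth $X[\bar\xi,\bar\phi]$ equals $\mu$ if and only if $\bar\phi=\pi$. Since $\bar\phi_n=\lambda_n\tau+\bar h_n+\Theta\pi_n$, this is \eqref{consistency}.
\end{proof}

\begin{remark}
For invertible $A$, Lemma~\ref{lem2} gives a unique RP-MFE for every price law, which is \cite[Theorems~2.1 and~3.1]{F}. By \eqref{strategy}, $\mu_n$ is a function of $(\bS^n,Y_0,\dots,Y_{n-1})$, as the definition in \cite{F} requires.
\end{remark}

\subsection{Market-clearing equilibrium}

Fix weights $w_1,\dots,w_m>0$ with sum one. In a market of $\cN$ agents, population $k$ has $w_k\cN$ members, and the demand per capita is
\[
D^{\cN}_n:=\frac1{\cN}\sum_{k=1}^m\sum_{i=1}^{w_k\cN}\phi^{i,k}_n .
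\]

\begin{definition}
A \emph{market-clearing mean-field equilibrium} (MC-MFE) is a price law together with an RP-MFE such that $D^{\cN}_n\to L_n$ almost surely as $\cN\to\infty$, for every $n<N$.
\end{definition}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. There is exactly one MC-MFE if and only if the matrix $B$ in \eqref{main} is invertible. In that case the following hold.
\begin{enumerate}
\item[\rm(i)] The equilibrium is obtained by solving \eqref{main} for $n=N-1,\dots,0$, with $h_n$ given by \eqref{rec} and \eqref{psi}. The transition probabilities are \eqref{premium}. The benchmarks and the strategies are \eqref{strategy}.
\item[\rm(ii)] Each $\phi_n$ is a bounded measurable function of $(\bS^n,Y_n,Z_n,\gamma,\theta)$. If all $F^k$ and $L_n$ depend on the stock path only through its last value, then so do all $p_n$ and $\phi_n$.
\item[\rm(iii)] With $C_n:=\max_k\|\phi^{1,k}_n\|_\infty^2$, we have $\E|D^{\cN}_n-L_n|^2\le C_n/\cN$.
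\end{enumerate}
\end{theorem}

\begin{proof}
Take any RP-MFE and condition on one of the finitely many paths of $(S,Y)$. By \eqref{strategy}, the positions $\phi^{i,k}_n$ are then bounded and independent. Within population $k$ they are identically distributed with mean $\pi^k_n$. The strong law of large numbers and the additivity of variances give
\begin{equation}\label{lln}
D^{\cN}_n\to w\cdot\pi_n\ \text{ a.s.},\qquad \E|D^{\cN}_n-w\cdot\pi_n|^2\le C_n/\cN .
\end{equation}
So the market clears if and only if $w\cdot\pi_n=L_n$ for all $n<N$. By Lemma~\ref{lem2}, the MC-MFE thus correspond one-to-one to the pairs $(\pi,\lambda)$ that solve \eqref{main} for all $n<N$, with $\pi$ adapted and $\lambda_n$ a function of the node.

By \eqref{tri}, the right side of \eqref{main} at time $n$ is a function of the node that is known once $\lambda_{n+1},\dots,\lambda_{N-1}$ are known. If $B$ is invertible, the equations for $n=N-1,\dots,0$ therefore have exactly one solution, and each $(\pi_n,\lambda_n)$ is a function of the node. This proves existence, uniqueness and (i). Lemma~\ref{lem1} and \eqref{strategy} give the first claim in (ii). The second holds because each step of the recursion preserves dependence on the last stock value only. Claim (iii) is \eqref{lln}.

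If $B$ is singular, add an element of $\ker B$ to $(\pi_0,\lambda_0)$. By \eqref{tri} this changes no right side, so it maps solutions to solutions. Hence there are either no equilibria or infinitely many.
\end{proof}

\section{Explicit solutions and perturbation of the network}\label{sec-explicit}

\subsection{The single-population, regular and singular cases}

We now check that $B$ is invertible under the hypotheses of \cite[Theorems~2.2, 3.2 and~3.3]{F}, which are (a), (b) and (c) below. The Moore--Penrose inverse $A^\dagger$ is used only to put the answer in the form given there.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. In each of the following cases there is a unique MC-MFE, and it has properties {\rm(i)--(iii)} of Theorem~\ref{thm}. It is given by
\[
p_n=\frac{-d}{u\,e^{-c_n\lambda_n}-d},\qquad \phi_n=\frac{\lambda_n}{\gamma}+h_n+\theta\cdot\pi_n,
\]
with $\lambda_n$ and $\pi_n$ as follows, where $\bar\psi_n=\lambda_n\tau+\bar h_n$.
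\begin{enumerate}
\item[\rm(a)] If $m=1$ and $\Theta\in\R$ is arbitrary, then
\[
\lambda_n=\frac{(1-\Theta)L_n-\bar h_n}{\tau},\qquad \pi_n=L_n .
\]
\item[\rm(b)] If $A$ is invertible and $\cT:=w\cdot A^{-1}\tau\ne0$, then
\[
\lambda_n=\frac{L_n-w\cdot A^{-1}\bar h_n}{\cT},\qquad \pi_n=A^{-1}\bar\psi_n .
\]
\item[\rm(c)] If $\ker A=\R\kappa$ and $\ker A^\top=\R v$, with $v\cdot\tau\ne0$ and $w\cdot\kappa\ne0$, then
\[
\lambda_n=-\frac{v\cdot\bar h_n}{v\cdot\tau},\qquad
\pi_n=A^\dagger\bar\psi_n+\frac{L_n-w\cdot A^\dagger\bar\psi_n}{w\cdot\kappa}\,\kappa .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $A\pi=\lambda\tau+\bar h=:\bar\psi$ and $w\cdot\pi=L$, for an arbitrary $(\bar h,L)\in\R^{m+1}$. In case (a), $w=1$ and $\tau>0$, and the formulas are immediate. In case (b), insert $\pi=A^{-1}\bar\psi$ into $w\cdot\pi=L$. In case (c), $v\cdot\bar\psi=v\cdot A\pi=0$ gives $\lambda$. Moreover $\pi-A^\dagger\bar\psi\in\ker A$ is a multiple of $\kappa$, and $w\cdot\pi=L$ gives the multiple.

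In each case the formulas show that $(\bar h,L)=0$ forces $(\pi,\lambda)=0$. So the square matrix $B$ is invertible, and Theorem~\ref{thm} applies.
\end{proof}

\begin{remark}[Notation of \cite{F}]
The value recursion in \cite{F} reads $V_n=J_n(\phi_n-\theta\cdot\pi_n)$. It agrees with \eqref{rec} because $\phi_n-\theta\cdot\pi_n=\psi_n$. The other quantities used there are
\begin{gather*}
f_n=V_n^+/V_n^-,\qquad \cT_{n+1}=\beta^{n+1-N}\cT,\qquad \mathcal V_n=(u-d)\,w\cdot A^{-1}\bar h_n,\\
\mathring{\cT}^k_{n+1}=\beta^{n+1-N}\tau_k,\qquad \mathring{\mathcal V}^k_n=(u-d)\bar h^k_n,\qquad \mathcal U^{i,k}_n=(u-d)\psi^{i,k}_n .
\end{gather*}
With these substitutions, and $n-1$ in place of $n$, Corollary~\ref{cor} gives the transition probabilities and strategies displayed in the three theorems.
\end{remark}

\begin{remark}[The hypotheses are necessary]
Outside cases (b) and (c), $B$ is singular. If $A$ is invertible and $\cT=0$, then $(A^{-1}\tau,1)\in\ker B$. If a nonzero $\kappa\in\ker A$ has $w\cdot\kappa=0$, then $(\kappa,0)\in\ker B$; such a $\kappa$ always exists when $\dim\ker A\ge2$. If a nonzero $v\in\ker A^\top$ has $v\cdot\tau=0$, then $(v,0)\in\ker B^\top$.
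\end{remark}

\subsection{Perturbation of the interaction matrix}

We now vary the concerns and keep all other data fixed. Below, $\|\cdot\|$ is the supremum norm over all arguments and populations, and $e_k$ is the $k$-th unit vector.

\begin{theorem}\label{thm-lip}
Let Assumption~\ref{ass} hold. On the open set $\{\Theta:\det B\ne0\}$, the equilibrium functions $p_n$, $\pi_n$ and $\psi_n$ depend on the concerns only through $\Theta$, and are locally Lipschitz in $\Theta$ for the norm $\|\cdot\|$. In particular, if $B$ is invertible and each $\theta^{i,k}$ is replaced by $\theta^{i,k}-\epsilon e_k$, then $p_n$ and $\phi^{i,k}_n$ change uniformly by $O(|\epsilon|)$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
The concerns enter the recursion of Theorem~\ref{thm}(i) for $(\pi,\lambda,h)$ only through $B$. This gives the first claim.

Consider two price laws, with premia $\lambda$ and $\lambda'$. By \eqref{premium}, the derivatives of $\log p_n$ and $\log q_n$ with respect to $\lambda_n$ are $c_nq_n$ and $-c_np_n$, which are at most $c_n$ in absolute value. Inequalities of the form $e^{-\delta}f\le f'\le e^{\delta}f$ between positive functions are preserved by expectations, sums and infima. Hence \eqref{rec} gives
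\[
\|\log V_n-\log V_n'\|\le c_n\|\lambda_n-\lambda_n'\|+\|\log V_{n+1}-\log V_{n+1}'\|.
\]
Since $V_N=V_N'$, it follows that
\[
\|h_n-h_n'\|\le\frac{2}{\underline\gamma\,c_n}\sum_{j=n+1}^{N-1}c_j\|\lambda_j-\lambda_j'\| .
\]
So if $\lambda_{n+1},\dots,\lambda_{N-1}$ are locally Lipschitz in $\Theta$, then so are $h_n$ and $\bar h_n$. As $B^{-1}$ is smooth in $\Theta$, the same holds for $(\pi_n,\lambda_n)$ by \eqref{main}. Backward induction, \eqref{premium} and \eqref{psi} prove the second claim.

The stated perturbation replaces $\Theta$ by $\Theta-\epsilon I$, so the last claim follows from \eqref{strategy}.
\end{proof}

In case (c) of Corollary~\ref{cor}, Theorem~\ref{thm-lip} contains \cite[Theorem~3.4]{F}. It does not need the assumption made there that $(A+\epsilon I)^{-1}$ has a simple pole at $\epsilon=0$.

\section{An example}\label{sec-example}

The last example in \cite[Section~4.2]{F} has $m=2$, $w=(\frac12,\frac12)$, $\tau_1=\tau_2$, constant liabilities, and
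\[
\Theta=\begin{pmatrix}a&0.1\\0&a\end{pmatrix}.
\]
Here $A^{-1}$ has a double pole at $a=1$, so the continuity theorem of \cite{F} does not apply. We compute
\[
\det B=\det\begin{pmatrix}1-a&-0.1&-\tau_1\\0&1-a&-\tau_1\\ \frac12&\frac12&0\end{pmatrix}=\tau_1(1.05-a).
\]
By Theorem~\ref{thm-lip}, the equilibrium is Lipschitz in $a$ near $a=1$. The only critical value is $a=1.05$, where $A$ is invertible and $\cT=0$. Constant liabilities give $\bar h_{N-1}=0$, so at that value \eqref{consistency} forces $w\cdot\pi_{N-1}=\lambda_{N-1}\cT=0$. The supply $L_{N-1}$ in the example is not identically zero, so there is no MC-MFE at $a=1.05$.

\section{Concluding remarks}\label{sec-end}

The proof uses two features of the model. All agents trade the same stock without constraints, so the benchmark can be replicated. On a binomial tree, exponential utility makes demand affine in the log-odds of an up move, with an intercept determined by later periods. Together they reduce the equilibrium to \eqref{main}. The matrix $I-\Theta$ governs the game at fixed prices, while $B$ governs the game with market clearing. A singularity of $I-\Theta$ is therefore harmless as long as $B$ stays invertible.

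\end{document}
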